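# Almost sure limit sets of homogeneous normalized random measures with independent increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous normalized random measure with independent increments (hNRMI) traces a path of probability measures as its concentration parameter $a$ varies. We determine the almost sure limit points of this path and of its ranked weights, as $a\to\infty$ and as $a\to0$, for every Lévy measure. An explicit integral test decides which weight sequences are limit points. Either every probability measure on the support of the base measure is a limit point of the path, or the limit points have a bounded number of atoms. Our main result solves the inverse problem: we characterize the subsets of the Kingman simplex that occur as limit sets of the weights. The characterization is a convexity property of the complement, together with one of three alternatives. As an illustration, we compute the limit sets of the standard priors and exhibit a limit set that is a Cantor set.

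## 1 Introduction

An hNRMI is obtained by dividing a completely random measure with Lévy intensity $a\rho(ds)H(dx)$ by its total mass (Kingman, 1975; Regazzini et al., 2003). This class of Bayesian nonparametric priors contains the Dirichlet process, the normalized $\sigma$-stable process, and the normalized inverse Gaussian and generalized gamma processes.

Zhang, Feng and Hu (2024) construct the priors $P_a$, $a>0$, from a single Poisson random measure. They prove that $P_a\to H$ almost surely as $a\to\infty$, provided that $\tau_1=\int s\rho(ds)<\infty$. Their construction makes sense for every $\rho$, and also as $a\to0$. It therefore raises a question: *when the path does not converge, what is its set of limit points, and which sets can arise in this way?*

The closest earlier work concerns the largest terms of a random sum. Kesten (1971) showed that with an infinite mean a single term dominates the sum infinitely often. Pruitt (1987) gave a series test for the lower limit of the ratio of the maximum to the sum to equal $1/k$. Kesten and Maller (1992) compared trimmed sums with order statistics, and Maller (2016) made small time comparisons for Lévy processes. Mori (1977) and Aaronson and Nakada (2003) determined how many terms must be removed to restore a strong law. Recently, Coates and Schindler (2026) used the last result to find the limit sets of empirical measures of intermittent maps with finitely many neutral fixed points, assuming tails that vary regularly with index $-1$. For limits in distribution, see Kevei and Mason (2013).

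These almost sure results count the large terms, or assume enough regularity that all relative sizes of those terms occur. For a general Lévy measure the relative sizes are constrained, and they interact with the mass of the infinitesimal atoms. This paper makes three contributions, none of which assumes any regularity of $\rho$. We find the entire limit set of the ranked weights (Theorem 2). We deduce the limit set of $P_a$ (Theorem 3). Finally, we characterize all possible limit sets (Theorem 7). To our knowledge, neither the test nor the characterization has appeared before.

The inverse problem is in the spirit of Kesten (1970), who studied the possible limit sets of deterministically normalized random walks. We adapt his last exit argument in Lemma 10. We also use the Cramér–Lundberg martingale and the iteration of Hoffmann-Jørgensen (1974).

Section 2 introduces the path and the relevant functionals of $\rho$. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses extensions. All proofs are in Section 6.

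## 2 Homogeneous normalized random measures

### 2.1 Construction of the path

Let $H$ be a non-atomic probability measure on a Polish space $\mathbb X$. Replacing $\mathbb X$ by the support of $H$, we assume that $H$ has full support. The space $\mathbb M_{\mathbb X}$ of probability measures on $\mathbb X$ carries the weak topology.

Throughout, a Lévy measure is an infinite measure $\rho$ on $(0,\infty)$ with $\int\min(s,1)\rho(ds)<\infty$. Let $N$ be a Poisson random measure with mean $d\zeta\,\rho(ds)H(dx)$, and let $N_a$ consist of its points $(\zeta,s,x)$ with $0<\zeta\le a$. We call $\zeta$, $s$ and $x$ the time, size and location of a point. Following Zhang, Feng and Hu (2024), put
$$T_a=\sum_{N_a}s,\qquad P_a=\frac1{T_a}\sum_{N_a}s\,\delta_x .$$

Let $W(a)$ be the sequence of weights $s/T_a$ in decreasing order. It lies in the Kingman simplex
$$\nabla=\Big\{p=(p_1,p_2,\dots):\ p_1\ge p_2\ge\dots\ge0,\ \sum_{i\ge1}p_i\le1\Big\},$$
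which is compact for the supremum distance. We call $p_0=1-\sum_{i\ge1}p_i$ the *dust* of $p$. We write $\mathbf 0=(0,0,\dots)$ and $e_k=(1/k,\dots,1/k,0,\dots)$, with $k$ nonzero entries. A set $\mathcal C\subset\nabla$ is *star-shaped* if $tp\in\mathcal C$ whenever $p\in\mathcal C$ and $0\le t\le1$.

We treat both limits together. Fix $\ell\in\{0,\infty\}$, and put $E=(0,1)$ if $\ell=0$ and $E=(1,\infty)$ if $\ell=\infty$. The *limit set* of a path is the set of its limits along sequences $a_n\to\ell$. Note that $T_a\to\ell$ almost surely as $a\to\ell$. Limits of functions of $r$ are taken as $r\to\ell$, and $L^k$ means $L^k(E,dr/r)$.

### 2.2 Functionals of the Lévy measure

Define
$$G(r)=\rho((r,\infty)),\qquad M(r)=\frac1r\int_{(0,r]}s\rho(ds),\qquad h=G+M,\qquad \beta=\frac Mh .$$
Then $h(r)=\int\min(s/r,1)\rho(ds)=r^{-1}\int_0^rG(s)ds$. This function decreases continuously from $\infty$ to $0$, and
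$$d\log h=-\beta\,\frac{dr}r,\qquad h(r)/c\le h(cr)\le h(r)\quad(c\ge1).\tag{2.1}$$
Thus $\beta$ is a local index. It equals $\sigma$ in the $\sigma$-stable case.

For $\varepsilon\in(0,1)$ put
$$B_\varepsilon(r)=[re^{-\varepsilon},re^{\varepsilon}],\qquad u_\varepsilon(r)=\frac{\rho(B_\varepsilon(r))}{h(r)}\le e^\varepsilon .$$
Let $\theta(r)\ge0$ be the unique solution of
$$\int_{(0,r]}(e^{\theta s}-1)\rho(ds)=G(r).\tag{2.2}$$
The function $\theta$ is nonincreasing. Since $\theta s\le e^{\theta s}-1\le(s/r)(e^{\theta r}-1)$ for $s\le r$,
$$\log\frac1{\beta(r)}\le r\theta(r)\le\frac1{\beta(r)}-1.\tag{2.3}$$
Finally, let
$$K=\sup\Big\{k\in\{0,1,2,\dots\}:\ \int_E\big[\beta(r)(1-\beta(r))\big]^k\frac{dr}r=\infty\Big\}.$$

**Proposition 1.**

(i) For an integer $k\ge1$ and any $\varepsilon$, we have $u_\varepsilon\in L^k$ if and only if $k>K$.

(ii) If $K<\infty$, then $\beta\to0$ or $\beta\to1$.

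(iii) $K=0$ if and only if $\ell=\infty$ and $\tau_1<\infty$.

## 3 Main results

### 3.1 Integral test for the weights

For $p\in\nabla$ define
$$F_\varepsilon(p,r)=\exp\big\{-(p_0-\varepsilon)_+\,r\,\theta(\varepsilon r)\big\}\prod_{i\ge1:\ p_i>\varepsilon}u_\varepsilon(rp_i).\tag{3.1}$$
Here $r$ plays the role of the total mass. Each factor of the product accounts for one visible atom. The exponential accounts for collecting the dust before an unwanted visible atom arrives.

**Theorem 2.** For every Lévy measure $\rho$, the limit set of $W(a)$ is almost surely
$$\mathcal C_\rho=\Big\{p\in\nabla:\ \int_EF_\varepsilon(p,r)\frac{dr}r=\infty\ \text{ for all }\varepsilon\in(0,1)\Big\}.$$

In particular, $\mathcal C_\rho$ is closed and nonempty.

### 3.2 Limit set of hNRMIs

**Theorem 3.** For every Lévy measure $\rho$ the following hold.

(i) $e_k\in\mathcal C_\rho$ if and only if $k\le K$. No point of $\mathcal C_\rho$ has more than $K$ nonzero entries.

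(ii) If $\beta\to1$, then $\mathcal C_\rho$ is star-shaped. If $\beta\to0$ and $K<\infty$, then $p_0=0$ for all $p\in\mathcal C_\rho$.

(iii) If $K=\infty$, the limit set of $P_a$ is almost surely $\mathbb M_{\mathbb X}$. If $K<\infty$, it is almost surely
$$\Big\{p_0H+\sum_{i=1}^Kp_i\delta_{x_i}:\ p\in\mathcal C_\rho,\ x_1,\dots,x_K\in\mathbb X\Big\}.\tag{3.2}$$

For regular Lévy measures only a countable list of sets remains.

**Corollary 4.** If $\rho$ has a nonincreasing density near $\ell$, then
$$\mathcal C_\rho=\begin{cases}\{p:\ p_{K+1}=0\}&\text{if }K<\infty,\ \beta\to1,\\ \{p:\ p_1+\dots+p_K=1\}&\text{if }K<\infty,\ \beta\to0,\\ \nabla&\text{if }K=\infty.\end{cases}$$

The number of atoms is also related to the prior variance. Conditioning on the weights gives $\operatorname{Var}P_a(A)=H(A)(1-H(A))\mathcal I_a$, where $\mathcal I_a=\mathbb E\sum_iW_i(a)^2$.

**Corollary 5.** For every $\rho$ and every integer $k\ge1$, we have $\int_E\mathcal I_a^k\,da/a<\infty$ if and only if, almost surely, $H$ is a limit point of $P_a$ and every limit point has fewer than $k$ atoms.

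**Example 6.** These results contain the following known statements, or their counterparts for hNRMIs.

(i) If $\ell=\infty$ and $\tau_1<\infty$, then (3.2) is $\{H\}$, in agreement with Zhang, Feng and Hu (2024). In every other case each $\delta_x$ is a limit point, as in Kesten (1971).

(ii) If $\beta\to0$ and $K<\infty$, then $\liminf W_1(a)=1/K$, as in Pruitt (1987).

(iii) If $\ell=\infty$, $\tau_1=\infty$ and $\beta\to1$, then $K$ is the trimming number of Aaronson and Nakada (2003). The proofs of Theorems 2 and 3 do not use that $H$ is non-atomic. For a finite $\mathbb X$, the first case of Corollary 4 gives the star-shaped sets found by Coates and Schindler (2026) in their setting.

### 3.3 Characterization of the limit sets

A *configuration* is a nonzero measure $\omega=d\,\delta_0+\sum_i\delta_{w_i}$ on $[0,\infty)$, where $d\ge0$, $w_i>0$ and $t=d+\sum_iw_i<\infty$. It describes atoms of sizes $w_i$ together with dust of mass $d$. Let $[\omega]\in\nabla$ be the decreasing rearrangement of $(w_i/t)$, padded with zeros.

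For $\mathcal C\subset\nabla$ consider the following condition.

> **(H)** Let $\omega,\omega_1,\dots,\omega_n$ be configurations with $\omega\ge\sum_l\alpha_l\omega_l$, where $\alpha_l>0$ and $\sum_l\alpha_l=1$. If $[\omega]\in\mathcal C$, then $[\omega_l]\in\mathcal C$ for some $l$.

In words, the configurations excluded by $\mathcal C$ form an increasing convex family. For $n=1$, the condition allows us to delete atoms or dust and renormalize.

**Theorem 7.** Let $\ell=\infty$. A set $\mathcal C\subset\nabla$ equals $\mathcal C_\rho$ for some Lévy measure $\rho$ if and only if it is closed and nonempty, satisfies (H), and has at least one of the following properties:

(a) $\mathcal C$ is star-shaped;

(b) $p_0=0$ for all $p\in\mathcal C$;

(c) $e_k\in\mathcal C$ for all $k\ge1$.

For $\ell=0$ the same holds, except that $\{\mathbf 0\}$ does not occur. The limit sets at $0$ and at $\infty$ can be prescribed independently.

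Together with Theorem 3, this lists all possible limit sets of $P_a$.

## 4 Illustration

In each row of the table the density of $\rho$ is nonincreasing near $\ell$, so Corollary 4 applies. In the last three rows $G$ is specified for large $r$. We take $0<\gamma<1$ and $k=\lfloor1/(1-\gamma)\rfloor$.

| Prior or tail | $\ell$ | Local index | Limit set of $P_a$ |
|---|---|---|---|
| Dirichlet | $0$ | $\beta\sim1/\log(1/r)$ | all $\delta_x$ |
| Generalized gamma, $0<\sigma<1$ | $0$ | $\beta\to\sigma$ | $\mathbb M_{\mathbb X}$ |
| $\sigma$-stable | $0$ or $\infty$ | $\beta=\sigma$ | $\mathbb M_{\mathbb X}$ |
| $G(r)=1/r$ | $\infty$ | $1-\beta\sim1/\log r$ | all $(1-t)H+t\delta_x$ |
| $G(r)=r^{-1}e^{(\log r)^\gamma}$ | $\infty$ | $1-\beta\sim\gamma(\log r)^{\gamma-1}$ | mixtures of $H$ and at most $k$ point masses |
| $G(r)=e^{-(\log r)^\gamma}$ | $\infty$ | $\beta\sim\gamma(\log r)^{\gamma-1}$ | mixtures of at most $k$ point masses |

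Without regularity there are many more possibilities.

1. Let $\rho=\sum_{n\in\mathbb Z}2^{-\sigma n}\delta_{2^n}$ with $0<\sigma<1$. Then (3.1) is periodic in $\log r$. Hence $\mathcal C_\rho$ consists of all $p$, with or without dust, whose nonzero entries have ratios in $2^{\mathbb Z}$.

2. Let $A\subset[1/2,1]$ be any closed set containing both endpoints, for instance a Cantor set. Then $\{(x,1-x,0,\dots):x\in A\}$ is a limit set. Indeed, in (H) some $\omega_l$ has at most two points, so it is a single point, two equal points, or $\omega$ itself.

3. The set $\{\mathbf 0,e_1,e_2,\dots\}$ is a limit set. For such a prior every probability measure is a limit point of $P_a$, yet the weights eventually stay away from $(2/3,1/3,0,\dots)$ and from $(1/2,0,\dots)$. The second exclusion is due entirely to the exponential factor in (3.1).

4. If weights proportional to $(3,2,1)$ are a limit point, then so are weights proportional to $(3,3,2)$ or to $(2,1,1)$. This is (H) with $\alpha_1=\alpha_2=1/2$.

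5. The set $\{\mathbf 0,e_1\}$ satisfies (H) but is not a limit set, since (a), (b) and (c) all fail.

## 5 Discussion

For $\ell=\infty$, the proofs of Theorems 2 and 3 use the infinite mass of $\rho$ only to ensure that $T_a>0$ and $\rho((0,r])>0$. For a probability measure $\rho$ these hold for large $a$ and $r$. With the integrals restricted to large $r$, both theorems therefore apply to weighted empirical measures $\sum_{i\le n}Y_i\delta_{X_i}/\sum_{i\le n}Y_i$, where the $Y_i\sim\rho$ and $X_i\sim H$ are all independent.

Two questions remain open. When $K=\infty$ we have found the limit sets of $W(a)$ and $P_a$ separately, but not that of the pair, in which the dust need not be distributed according to $H$. One may also ask for a version of Theorem 7 for non-homogeneous intensities.

## References

Aaronson, J. and H. Nakada (2003). Trimmed sums for non-negative, mixing stationary processes. *Stochastic Process. Appl.* 104.

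Coates, D. and T. I. Schindler (2026). Almost sure behaviour of empirical measures for intermittent maps whose return time distribution is 1-regularly varying. arXiv:2611.15955.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* 52.

Kesten, H. (1970). The limit points of a normalized random walk. *Ann. Math. Statist.* 41.

Kesten, H. (1971). Solution to Problem 5716. *Amer. Math. Monthly* 78.

Kesten, H. and R. A. Maller (1992). Ratios of trimmed sums and order statistics. *Ann. Probab.* 20, 1805–1842.

Kevei, P. and D. M. Mason (2013). Randomly weighted self-normalized Lévy processes. *Stochastic Process. Appl.* 123, 490–522.

Kingman, J. F. C. (1975). Random discrete distributions. *J. Roy. Statist. Soc. B* 37.

Maller, R. A. (2016). Small time almost sure comparisons between a Lévy process and its maximal jump processes. *Markov Process. Related Fields* 22.

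Mori, T. (1977). Stability for sums of i.i.d. random variables when extreme terms are excluded. *Z. Wahrsch. Verw. Gebiete* 40.

Pruitt, W. E. (1987). The contribution to the sum of the summand of maximum modulus. *Ann. Probab.* 15, 885–896.

Regazzini, E., A. Lijoi and I. Prünster (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* 31.

Zhang, J., S. Feng and Y. Hu (2024). Large parameter asymptotic analysis for homogeneous normalized random measures with independent increments. arXiv:2403.14032.

## 6 Supplementary materials

Constants $C$ may change from line to line and never depend on $r$. For bounded functions, membership of $L^k$ is unaffected by a dilation of the argument.

We use Fubini's theorem in the following form.

> **(F)** Suppose that each $r$ is declared *bad* on some event, jointly measurable in $r$ and the outcome, and that $\int_E\mathbb P(r\text{ is bad})\,dr/r<\infty$. Then, almost surely, for each $c>1$ and all $t$ close enough to $\ell$, the interval $[t,ct]$ contains a point that is not bad.

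### 6.1 Proof of Proposition 1

Put $u(r)=\rho((r,2r])/h(r)$. Each of $(r,2r]$ and $B_\varepsilon(r)$ is covered by finitely many fixed dilates of the other. By (2.1), $u\in L^k$ is therefore equivalent to $u_\varepsilon\in L^k$. Moreover $u(r)\le2u(s/2)+u(s)$ for $s\in[r,2r]$. Averaging over $s$ shows that $u\in L^k$ implies $u\to0$.

Differentiating $1-\beta=G/h$ gives
$$\beta(r')-\beta(r)=\int_{(r,r']}\frac{\rho(ds)}{h(s)}-\int_r^{r'}\beta(1-\beta)\frac{ds}s,\qquad r<r'.\tag{6.1}$$
In particular, $\beta$ has only upward jumps.

**Step 1: if $\beta(1-\beta)\in L^k$ or $u\in L^k$, then $\beta\to0$ or $\beta\to1$.**

Suppose that $\beta$ has no limit. Then it crosses some interval $[y,z]\subset(0,1)$ in both directions arbitrarily close to $\ell$. Let $c$ be the minimum of $x(1-x)$ on $[y,z]$.

By (6.1), each downcrossing spends logarithmic length at least $4(z-y)$ in $[y,z]$. Hence $\beta(1-\beta)\notin L^k$.

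Each upcrossing provides $r\le r'$ with $\beta(r-)\le y$, $\beta(r')\ge z$ and $\beta\in[y,z]$ on $(r,r')$. If $u\to0$, then (6.1) yields
$$z-y\le o(1)\big(1+\log(r'/r)\big)-c\log(r'/r)\le o(1),$$
which is impossible. Hence $u\notin L^k$.

So under either hypothesis $\beta$ has a limit $b$. Under the first, clearly $b(1-b)=0$. Under the second, this follows from (6.1) with $r'=2r$. This proves (ii).

**Step 2: proof of (i).**

By Step 1 we may assume that $\beta\to b\in\{0,1\}$. Then $h(r)/h(2r)\to2^b$ by (2.1). We have
$$G(r)-G(2r)=\rho((r,2r]),\qquad \tfrac12\rho((r,2r])\le M(2r)-\tfrac12M(r)\le\rho((r,2r]).$$
It follows that, near $\ell$,
$$\begin{aligned}\tfrac12u(r)&\le\beta(2r)\le\tfrac34\beta(r)+2u(r)&&\text{if }b=0,\\ u(r)&\le1-\beta(r)\le\tfrac34(1-\beta(2r))+u(r)&&\text{if }b=1.\end{aligned}$$
Take $L^k$ norms over a compact interval near $\ell$. Dilating the argument by $2$ changes the norm of a $[0,1]$-valued function by at most $1$, so the term with coefficient $3/4$ can be absorbed. Thus $u\in L^k$ if and only if $|\beta-b|\in L^k$, which is equivalent to $k>K$.

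**Step 3: proof of (iii).**

By (2.1), $\beta\notin L^1$. So by (ii), $K=0$ is equivalent to $1-\beta\in L^1$. By (2.1) again, this means that $rh(r)=\int_0^rG$ has a finite positive limit. The limit is $0$ at $0$ and $\tau_1$ at $\infty$. ∎

### 6.2 Proof of Theorem 2

Let $\xi_r=\inf\{a:T_a>r\}$. For $d\ge0$, let $D(r,\varepsilon,d)$ be the event that $T$ reaches $[dr,\infty)$ before making a jump larger than $\varepsilon r$.

**Lemma 8.** For all $a,r,q>0$,
$$\mathbb P(T_a>r)\le ah(r),\qquad\mathbb P(T_a\le r)\le e^{1-ah(r)/2},\qquad\mathbb E\xi_r^q\le C_qh(r)^{-q}.\tag{6.2}$$
Moreover,
$$e^{-(d+\varepsilon)r\theta(\varepsilon r)}\le\mathbb P(D(r,\varepsilon,d))\le e^{-dr\theta(\varepsilon r)}.\tag{6.3}$$

*Proof.* The first bound follows from $\min(T_a/r,1)\le\sum_{N_a}\min(s/r,1)$. The second follows from $\mathbb P(T_a\le r)\le e\,\mathbb Ee^{-T_a/r}$ and $1-e^{-x}\ge\frac12\min(x,1)$. It implies the third.

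Let $Y$ be the sum of the jumps of size at most $\varepsilon r$, and let $\sigma$ be its hitting time of $[dr,\infty)$. The larger jumps arrive independently at rate $G(\varepsilon r)$, so $\mathbb P(D)=\mathbb Ee^{-\sigma G(\varepsilon r)}$. By (2.2), $\exp\{\theta(\varepsilon r)Y_a-aG(\varepsilon r)\}$ is a martingale. It is bounded up to the finite time $\sigma$, and $dr\le Y_\sigma\le(d+\varepsilon)r$. Optional stopping gives (6.3). ∎

**Lemma 9.** Fix $p\in\nabla$ and $\varepsilon$, and let $j=\#\{i\ge1:p_i>\varepsilon\}$. There are $\eta\in(0,1)$, $d\ge(p_0-\varepsilon)_+/(1-\eta)$ and an open neighbourhood $U$ of $p$ with the following property. If $s_1\ge s_2\ge\dots\ge0$ has sum $t$, $(s_i/t)\in U$ and $r\in[te^\eta,te^{2\eta}]$, then
$$s_i\in B_\varepsilon(rp_i)\ \ (i\le j),\qquad s_{j+1}\le\varepsilon r,\qquad\sum_{i>j}s_i\ge dr.$$

*Proof.* Take $\eta\le\varepsilon/3$ small and $d=e^{-2\eta}(p_0-\eta)_+$. Let $U$ consist of the $q$ with $e^{-\eta}<q_i/p_i<e^\eta$ for $i\le j$, $q_{j+1}<\varepsilon e^\eta$, and $q_1+\dots+q_j<1-p_0+\eta$. ∎

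**Lemma 10.** Let $p\in\mathcal C_\rho$ and $x_1,x_2,\ldots\in\mathbb X$. Almost surely, $(p,\ p_0H+\sum_ip_i\delta_{x_i})$ is a limit point of $(W(a),P_a)$.

*Proof.* For a collection $\nu$ of points with total size $T(\nu)$, define measures on $[0,\infty)\times\mathbb X$ by
$$\Omega^r(\nu)=\sum_\nu\frac sr\,\delta_{(s/r,x)},\qquad\widehat\Omega(\nu)=\Omega^{T(\nu)}(\nu),\qquad\Omega^*=p_0\,\delta_0\otimes H+\sum_ip_i\delta_{(p_i,x_i)}.$$
Let $\|\cdot\|$ be the supremum of integrals of $1$-Lipschitz functions bounded by $1$, for the sum metric. The map $\Omega^r$ is additive in $\nu$, and
$$\|\Omega^r(\nu)\|=T(\nu)/r,\qquad\|\Omega^r(\nu)-\widehat\Omega(\nu)\|\le2\,|T(\nu)/r-1|.\tag{6.4}$$

The second marginal of $\widehat\Omega(N_a)$ is $P_a$. The first is the image of $W(a)$ under $q\mapsto q_0\delta_0+\sum q_i\delta_{q_i}$, which is a continuous injection on the compact space $\nabla$. So it suffices to show that $\Omega^*$ is a limit point of $\widehat\Omega(N_a)$.

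For $\gamma>0$, let $\sigma_r=\inf\{a:\|\Omega^r(N_a)-\Omega^*\|<\gamma\}$.

**Step 1: $\int_E\mathbb P(\sigma_r<\infty)\,dr/r=\infty$ for every $\gamma$.**

Take $\varepsilon$ small and put $d=(p_0-2\varepsilon)_+$. First run the process until $T$ reaches $[dr,\infty)$. The event $D(r,\varepsilon,d)$ has probability at least $\exp\{-(p_0-\varepsilon)_+r\theta(\varepsilon r)\}$. This follows from (6.3) if $d>0$ and is trivial if $d=0$.

On this event the numbers $s/r$ are at most $\varepsilon$, and their sum lies in $[p_0-2\varepsilon,p_0]$. Given the sizes, the locations are independent with law $H$. So $\sum(s/r)1_A(x)$ has conditional variance at most $\varepsilon$ for every Borel set $A$. Partition $\mathbb X$ into finitely many sets of small diameter and one set of small $H$-measure, and apply Chebyshev's inequality. For small $\varepsilon$, uniformly in $r$, the image of these points under $\Omega^r$ is then within $\gamma/2$ of $p_0\delta_0\otimes H$ with conditional probability at least $1/2$.

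Next, run the process for a further time $\varepsilon/(2h(r))$. Let $j=\#\{i\ge1:p_i>\varepsilon\}$. If $j\ge1$, divide this time into equal intervals $I_1,\dots,I_j$. The disjoint regions
$$I_i\times B_\varepsilon(rp_i)\times\{x:\operatorname{dist}(x,x_i)<\varepsilon\},\qquad i\le j,$$
have bounded means $\lambda_i\ge u_\varepsilon(rp_i)/C$. With probability $\prod_i\lambda_ie^{-\lambda_i}$, each contains exactly one point. Independently, the other new points have total size at most $\varepsilon r$ with probability at least $1/2$, by (6.2) and (2.1).

When both events occur, the image of the new points is within $O(\varepsilon)+\sum_{i>j}p_i$ of $\sum_ip_i\delta_{(p_i,x_i)}$, with an absolute implied constant. This is less than $\gamma/2$ for small $\varepsilon$. The strong Markov property now gives $\mathbb P(\sigma_r<\infty)\ge F_\varepsilon(p,r)/C$, which proves Step 1.

**Step 2: a last exit argument.**

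Suppose that the conclusion fails. Then for some $\gamma_0>0$ and some open interval $E'$ with endpoint $\ell$, the event
$$A=\big\{\|\widehat\Omega(N_a)-\Omega^*\|\ge\gamma_0\text{ whenever }T_a\in E'\big\}$$
has positive probability. Take $\gamma<\min(\gamma_0/9,1/6)$ and $E''=\{r:[r/2,2r]\subset E'\}$. Let $A_r$ be the event that $\sigma_r<\infty$ and the process restarted at $\sigma_r$ belongs to $A$. Then $\mathbb P(A_r)=\mathbb P(A)\mathbb P(\sigma_r<\infty)$.

Suppose that $r,r'\in E''$, $r'\ge r/\gamma$, and $\sigma_r,\sigma_{r'}<\infty$. By right continuity,
$$T_{\sigma_{r'}}\ge(1-\gamma)r'>(1+\gamma)r\ge T_{\sigma_r},$$
so $\sigma_{r'}>\sigma_r$. The collection $\nu$ of points with times in $(\sigma_r,\sigma_{r'}]$ satisfies
$$\|\Omega^{r'}(\nu)-\Omega^*\|\le\gamma+(1+\gamma)r/r'\le3\gamma.$$
Hence $T(\nu)\in E'$, and $\|\widehat\Omega(\nu)-\Omega^*\|\le9\gamma$ by (6.4). So $A_r$ fails.

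Consequently, the set of $r\in E''$ for which $A_r$ occurs has logarithmic diameter at most $\log(1/\gamma)$. Taking expectations gives $\int_{E''}\mathbb P(A_r)\,dr/r\le\log(1/\gamma)$, which contradicts Step 1. ∎

*Proof of Theorem 2.* Apply Lemma 10 to a countable dense subset of $\mathcal C_\rho$. Since limit sets are closed, the limit set of $W(a)$ contains $\mathcal C_\rho$ almost surely.

Now let $p\notin\mathcal C_\rho$. Choose $\varepsilon$ with $F_\varepsilon(p,\cdot)\in L^1$, and take $j,\eta,d,U$ from Lemma 9. Call $r$ bad if $N$ has $j$ distinct points, with times $\zeta_i$ and sizes $s_i\in B_\varepsilon(rp_i)$, such that the process with these points removed satisfies $D(r,\varepsilon,d)$ and has $T_{\zeta_i}\le r$ for all $i\le j$.

The multivariate Mecke formula, Hölder's inequality and Lemma 8 give
$$\mathbb P(r\text{ is bad})\le\mathbb E[\xi_r^j1_D]\prod_{i\le j}\rho(B_\varepsilon(rp_i))\le C\,\mathbb P(D)^{1-\eta}\prod_{i\le j}u_\varepsilon(rp_i)\le CF_\varepsilon(p,r).$$
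If $W(a)\in U$, then every $r\in[T_ae^\eta,T_ae^{2\eta}]$ is bad, by Lemma 9. By (F), almost surely $W(a)\notin U$ for all $a$ near $\ell$. Countably many such sets $U$ cover $\nabla\setminus\mathcal C_\rho$. ∎

### 6.3 Proof of Theorem 3

Define $F_\varepsilon(\omega,r)$ for a configuration by (3.1), with $d,w_i$ in place of $p_0,p_i$. Since $\theta$ is nonincreasing and $u_\varepsilon$ is bounded and nondecreasing in $\varepsilon$, we have $F_\varepsilon\le CF_{\varepsilon'}$ for $\varepsilon\le\varepsilon'$. Similarly, if $\omega'$ is obtained by multiplying $d$ and all $w_i$ by $t$, then $F_{\min(\varepsilon,\varepsilon/t)}(\omega,tr)\le CF_\varepsilon(\omega',r)$. Therefore
$$[\omega]\in\mathcal C_\rho\iff F_\varepsilon(\omega,\cdot)\notin L^1\text{ for all small }\varepsilon.\tag{6.5}$$

(i) For $\varepsilon<1/k$ we have $F_\varepsilon(e_k,r)=u_\varepsilon(r/k)^k$. So the first claim is Proposition 1(i). If $p_k>\varepsilon$, then $F_\varepsilon(p,r)\le C\prod_{i\le k}u_\varepsilon(rp_i)$. By Hölder's inequality this is integrable when $k>K$.

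(ii) If $\beta\to1$, then $r\theta(\varepsilon r)\to0$ by (2.3). The test (6.5) then does not depend on $d$, and it holds for pure dust. So $\mathcal C_\rho$ is star-shaped.

If $\beta\to0$ and $K<\infty$, then $\beta\in L^{K+1}$. For $p_0>\varepsilon$, (2.3) gives
$$F_\varepsilon(p,r)\le C\beta(\varepsilon r)^{(p_0-\varepsilon)/\varepsilon},$$
which is integrable for small $\varepsilon$.

(iii) By Lemma 10 and separability, the limit set of $P_a$ almost surely contains the closure of
$$\Big\{p_0H+\sum_ip_i\delta_{x_i}:\ p\in\mathcal C_\rho,\ x_i\in\mathbb X\Big\}.$$
If $K=\infty$, this family contains all empirical measures, which are dense in $\mathbb M_{\mathbb X}$. It remains to show, for $K<\infty$, that every limit point belongs to (3.2). Put $k=K+1$.

**Step 1: the small jumps when $\beta\to1$.**

Let $v(r)=h(r)^{-1}\int\min(s/r,1)^2\rho(ds)$. Since $sh(s)$ is nondecreasing,
$$v(r)=\frac2{r^2h(r)}\int_0^rsG(s)ds\le\frac2r\int_0^r(1-\beta(s))ds.$$
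Jensen's inequality and Fubini's theorem give
$$\int_Ev^k\frac{dr}r\le2^k\Big(1+\int_E(1-\beta)^k\frac{dr}r\Big)<\infty.\tag{6.6}$$

Fix $\delta\in(0,1)$ and a function $g$ with $|g|\le1$ and $H(g)=0$. Consider the martingale $Y_a=\sum_{N_a}s\,g(x)1_{\{s\le\delta r\}}$. Call $r$ bad if $|Y_a|>2k\delta r$ for some $a$ with $T_a\le r$.

Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first time after $\sigma_i$ at which $|Y-Y_{\sigma_i}|\ge\delta r$. Each of these increments has modulus at most $2\delta r$. So if $r$ is bad, then $\sigma_k<\infty$ and $T_{\sigma_{i+1}}-T_{\sigma_i}\le r$ for all $i<k$. By optional stopping and (6.2),
$$\mathbb P(\sigma_1\le\xi_r)\le(\delta r)^{-2}\,\mathbb E\xi_r\int_{(0,\delta r]}s^2\rho(ds)\le Cv(r).$$
The strong Markov property gives $\mathbb P(r\text{ is bad})\le Cv(r)^k$, so (F) applies.

We apply it simultaneously to all rational $\delta$ and all $g=(f-H(f))/2$. Here $f$ ranges over a countable family of continuous functions, bounded by $1$, that separates finite measures.

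**Step 2: identification of a limit point.**

Suppose that $P_{a_n}\to Q$ with $a_n\to\ell$. Along a subsequence, $W(a_n)\to p\in\mathcal C_\rho$. Let $j\le K$ be the number of nonzero entries of $p$. By tightness of $(P_{a_n})$, we may assume that the locations of the $j$ largest atoms converge to points $x_1,\dots,x_j$.

Let $R_n$ be $P_{a_n}$ with these atoms removed. Then $R_n\to R=Q-\sum_{i\le j}p_i\delta_{x_i}$, a measure of mass $p_0$. If $\beta\to0$, then $p_0=0$ by (ii), and we are done.

If $\beta\to1$, fix $g$ as above and a small rational $\delta$, with $\delta<p_j/2$ if $j\ge1$. For large $n$, choose $r_n\in[T_{a_n},2T_{a_n}]$ that is not bad. Eventually the jumps larger than $\delta r_n$ are exactly the $j$ largest, so $|R_n(g)|\le4k\delta$. Letting $n\to\infty$ and then $\delta\to0$ gives $R(g)=0$. Hence $R=p_0H$. ∎

### 6.4 Proofs of Corollaries 4 and 5

*Proof of Corollary 4.* For fixed $w\in(0,1]$ and $\varepsilon$, monotonicity of the density and (2.1) give $u_\varepsilon(rw)\ge u(3r)/C$ near $\ell$, with $u$ as in Section 6.1. By Proposition 1(i), $\mathcal C_\rho$ contains every point without dust that has a finite number $k\le K$ of nonzero entries. These points are dense in $\nabla$ if $K=\infty$. If $K<\infty$, apply Theorem 3(i) and (ii). ∎

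*Proof of Corollary 5.* By Theorem 3, the stated property of the limit set is equivalent to $K<k$ and $\beta\to1$. The Mecke formula gives
$$\mathcal I_a=a\int\mathbb E\frac{s^2}{(s+T_a)^2}\,\rho(ds).$$

For $a=1/(2h(r))$, (6.2) gives $\mathbb P(T_a\le r)\ge1/2$. Hence $\mathcal I_a\ge(1-\beta(r))/16$. Also $da/a=\beta\,dr/r$. So $\mathcal I\in L^k$ implies $(1-\beta)^k\beta\in L^1$. This gives $K<k$, and it excludes $\beta\to0$ because $\beta\notin L^1$.

Conversely, let $K<k$ and $\beta\to1$, so that (6.6) holds. By (6.2), $\mathbb P(ah(T_a)\ge x)\le e^{1-x/2}$. Thus $ah(T_a)$ has moments bounded uniformly in $a$. Since $\mathcal I_a\le\mathbb E[ah(T_a)v(T_a)]$, Hölder's inequality gives
$$\int_E\mathcal I_a^k\frac{da}a\le C\,\mathbb E\int_Eh(T_a)v(T_a)^k\,da.$$
The mean time spent by $T$ in $[2^n,2^{n+1}]$ is at most $C/h(2^n)$, and $h,v$ vary by bounded factors on that interval. So the times with $T_a\in E$ contribute at most $C\int_Ev^k\,dr/r$.

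Since $v\le1$, the other times contribute at most $Ch(1)$ if $\ell=0$. If $\ell=\infty$, they contribute at most $C\int_1^\infty\mathbb P(T_a\le1)^{1/2}\,da/a$, which is finite. ∎

### 6.5 Proof of Theorem 7

**Necessity.** The set $\mathcal C_\rho$ is closed and nonempty. Proposition 1 and Theorem 3 show that it satisfies (a), (b) or (c), and that it contains $e_1$ when $\ell=0$.

To prove (H), let $\omega\ge\sum_l\alpha_l\omega_l$ with no $[\omega_l]$ in $\mathcal C_\rho$. Choose $\varepsilon'$ so that all $F_{\varepsilon'}(\omega_l,\cdot)$ are integrable, and put $\varepsilon=\varepsilon'\min_l\alpha_l$. The dust masses satisfy $(d-\varepsilon)_+\ge\sum_l\alpha_l(d_l-\varepsilon')_+$. The multiplicities satisfy $\omega\{w\}\ge\sum_l\alpha_l\omega_l\{w\}$. Hence
$$F_\varepsilon(\omega,r)\le C\prod_lF_{\varepsilon'}(\omega_l,r)^{\alpha_l}.$$
Hölder's inequality and (6.5) show that $[\omega]\notin\mathcal C_\rho$.

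**Sufficiency.** We construct $\rho$ on $E$ so that the conclusion holds for every admissible choice of $\rho$ off $E$. This also proves the last assertion of the theorem. If $\ell=\infty$ and $\mathcal C=\{\mathbf 0\}$, take $\rho=0$ on $E$. Assume from now on that $\mathcal C\ne\{\mathbf 0\}$.

Call a configuration, or a point of $\nabla$, *finite* if it has a finite, nonzero number of positive sizes. We identify a nonempty finite multiset $V\subset(0,\infty)$ with a configuration without dust. For a function $c$, we call $c(V)=\sum_{s\in V}c(s)$ the *cost* of $V$.

The next lemma converts (H) into a cost function, and replaces dust by many small atoms.

**Lemma 11.** Let $\omega$ be finite with $[\omega]\in\mathcal C$, and let $\eta\in(0,1]$. If $\omega$ has dust, assume (c). Then there are a finite set $S\subset(0,\infty)$, a function $c:S\to(0,\infty)$ and $\kappa\in(0,1]$ such that:

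(i) some multiset $V^*$ from $S$ has $c(V^*)<1$ and $\operatorname{dist}([V^*],[\omega])\le\eta$;

(ii) every nonempty multiset $V$ from $S$ with $c(V)\le1+\kappa$ has $\operatorname{dist}([V],\mathcal C)\le\eta$.

*Proof.* Let $S$ consist of the positive sizes $w_i$ of $\omega$. If $\omega$ has dust $d>0$, add to $S$ a point $s_0<\eta\min_iw_i$ with $d/s_0$ an integer.

For a nonzero $z\in\mathbb Z_+^S$, let $V(z)$ be the multiset with multiplicities $z$. Let $\omega(z)$ be obtained from $V(z)$ by turning all copies of $s_0$, if there are any, into dust of the same total mass. The map $z\mapsto\omega(z)$ is linear and increasing, and $\omega=\omega(z^*)$ for some $z^*$. If $V(z)$ consists only of copies of $s_0$, then $[V(z)]\in\mathcal C$ by (c). Otherwise $\operatorname{dist}([V(z)],[\omega(z)])\le\eta$.

By (H), the set $Z=\{z\ne0:[\omega(z)]\notin\mathcal C\}$ is increasing. If it is empty, any small positive $c$ works with $V^*=V(z^*)$. Otherwise, its set $Z_0$ of minimal elements is finite by Dickson's lemma.

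By (H) again, $z^*$ lies outside the closed convex set $\operatorname{conv}(Z_0)+\mathbb R_+^S$. Strict separation gives $c\in\mathbb R_+^S$ with $c\cdot z^*<\min_{z\in Z_0}c\cdot z$. A small perturbation makes all entries of $c$ positive. After rescaling, there is $\kappa\in(0,1]$ with
$$c\cdot z^*<1<1+\kappa<c\cdot z\qquad\text{for all }z\in Z.$$
Take $V^*=V(z^*)$. ∎

**Step 1: construction of $\rho$.**

Fix one of the properties (a), (b), (c) that $\mathcal C$ has. Choose finite configurations $\omega_l$, $l\ge1$, with $[\omega_l]\in\mathcal C$ as follows.

- In case (a), they have no dust, and every finite point of $\mathcal C$ without dust is a limit point of the sequence $[\omega_l]$.
- In cases (b) and (c), every point of $\mathcal C$ is a limit point of the sequence $[\omega_l]$.

The second choice is possible. By (H), each nonzero point of $\mathcal C$ is a limit of finite points of $\mathcal C$, obtained by deleting small atoms. In case (c) we also have $\mathbf 0=\lim e_k$.

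Apply Lemma 11 with $\eta=1/l$ to obtain $S_l,c_l,\kappa_l,V_l^*$. Choose integers $n_l$ so large that
$$n_l\ge3l|V_l^*|,\qquad n_l^{1-c_l(V_l^*)}\ge2^{|V_l^*|},\qquad\sum_{s\in S_l}n_l^{-\kappa_lc_l(s)/4}\le\frac1l,\qquad n_l^{\kappa_l/2}\ge(2|S_l|)^l.\tag{6.7}$$

A *block of type $l$* is a measure $\sum_{s\in S_l}n_l^{-c_l(s)}\delta_{Rs}$ with $R>0$. Moving from $1$ towards $\ell$, place $n_1$ blocks of type $1$, then $n_2$ blocks of type $2$, and so on. Leave an empty gap of ratio at least $n_l$ on both sides of each block of type $l$. Let $m$ be the sum of all blocks.

By (6.7), a block of type $l$ has mass at most $1/l$, and the blocks of each type have total mass at least $1$. Thus $m((r,2r])\to0$ and $m(E)=\infty$.

Put $\Lambda(r)=m((1,r])$ if $\ell=\infty$, and $\Lambda(r)=-m((r,1))$ if $\ell=0$. Then $e^\Lambda$ is slowly varying and tends to $\ell$. On $E$, define
$$\rho(ds)=\begin{cases}s^{-1}e^{\Lambda(s)}m(ds)&\text{in case (a)},\\ e^{-\Lambda(s)}m(ds)&\text{in cases (b), (c)}.\end{cases}$$
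The jumps of $\Lambda$ tend to zero. Hence $rM(r)\sim e^{\Lambda(r)}$ in case (a), and $G(r)\sim e^{-\Lambda(r)}$ in cases (b) and (c).

We use Karamata's theorem (Feller, 1971, Section VIII.9), at either end, in the following form. If $rM(r)$ is slowly varying, then $G=o(M)$. If $G$ is slowly varying, then $\int_0^rG\sim rG(r)$.

Slow variation shows that $\int_E\min(s,1)\rho(ds)<\infty$, and that $\rho(E)=\infty$ when $\ell=0$. Karamata's theorem shows that $\beta\to1$ in case (a) and $\beta\to0$ in cases (b) and (c). In all cases,
$$\frac{\rho\{s\}}{h(s)}\sim m\{s\}\qquad\text{as }s\to\ell\text{ along the atoms of }m.\tag{6.8}$$

**Step 2: every limit point $p$ of $[\omega_l]$ lies in $\mathcal C_\rho$.**

Fix $\varepsilon$ and take $j,\eta,U$ from Lemma 9. For infinitely many $l$ we have $[V_l^*]\in U$. Take such an $l$, large, and a block of type $l$ with scale $R$. List $RV_l^*$ as $s_1\ge s_2\ge\cdots$, with sum $t$. Let $r\in[te^\eta,te^{2\eta}]$.

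For $i\le j$, Lemma 9 gives $u_\varepsilon(rp_i)\ge e^{-\varepsilon}\rho\{s_i\}/h(s_i)$. For $i>j$ we have $s_i\le\varepsilon r$, so (2.2) gives
$$e^{-s_i\theta(\varepsilon r)}\ge\frac{\rho\{s_i\}}{\rho\{s_i\}+G(\varepsilon r)}\ge\frac{\rho\{s_i\}}{h(s_i)}.$$
Since $\sum_{i>j}s_i\ge(p_0-\varepsilon)_+r$, it follows from (6.7) and (6.8) that
$$F_\varepsilon(p,r)\ge e^{-j}\,2^{-|V_l^*|}\,n_l^{-c_l(V_l^*)}\ge e^{-j}/n_l.$$
The intervals of $r$ belonging to different blocks are disjoint, by the choice of the gaps. So each of these infinitely many types contributes at least $\eta e^{-j}$ to $\int_EF_\varepsilon(p,r)\,dr/r$, and the integral diverges.

**Step 3: if $p\notin\mathcal C$ is finite, with $p_0=0$ in case (a), then $p\notin\mathcal C_\rho$.**

Let $p$ have $j$ nonzero entries, and put $\gamma=\operatorname{dist}(p,\mathcal C)/2$. Choose $\varepsilon<p_j/e$, with $\varepsilon<p_0/2$ if $p_0>0$.

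Call a multiset *$r$-admissible* if it consists of one point from each $B_\varepsilon(rp_i)$, $i\le j$, together with points of size at most $\varepsilon r$ whose sum lies in $[(p_0-2\varepsilon)_+r,\,p_0r]$. For $\varepsilon$ small enough, every such multiset $V$ has $\operatorname{dist}([V],\mathcal C)>\gamma$. Fix such an $\varepsilon$. Constants below do not depend on $l$.

Let $r$ be close to $\ell$, with $F_\varepsilon(p,r)>0$. Since the gaps tend to infinity, the intervals $B_\varepsilon(rp_i)$ all meet one block and no other. Let this block have type $l>1/\gamma$ and scale $R$, and drop the subscript $l$. Give its atom $Rs$ the cost $c(s)$. By Lemma 11(ii),
$$\text{every $r$-admissible multiset from this block costs more than }1+\kappa.\tag{6.9}$$
We claim that
$$F_\varepsilon(p,r)\le C|S|^jn^{-1-\kappa/2}.\tag{6.10}$$

Let $c_*$ be the least total cost of one atom from each $B_\varepsilon(rp_i)$. By (6.8), $\prod_{i\le j}u_\varepsilon(rp_i)\le C|S|^jn^{-c_*}$. If $p_0=0$, then (6.10) follows from (6.9).

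Now let $p_0>0$, so that we are in case (b) or (c). Put $d=p_0-\varepsilon$ and
$$b=\min\Big(\frac2d,\ \min_{s\in S:\,Rs\le\varepsilon r}\frac{c(s)r}{Rs}\Big),\qquad\lambda=\Big(1-\frac\kappa4\Big)\frac{b\log n}r,$$
where an empty minimum is $\infty$. Then $c_*+bd\ge1+\kappa$. This is clear if $b=2/d$. Otherwise, apply (6.9) after adding $\lfloor dr/(Rs)\rfloor$ copies of a minimizing atom $Rs$. Since $(1-\kappa/4)(1+\kappa)\ge1+\kappa/2$, the claim will follow from $\theta(\varepsilon r)\ge\lambda$.

By (2.2), it suffices to show that
$$\int_{(0,\varepsilon r]}(e^{\lambda s}-1)\rho(ds)=o(G(\varepsilon r)).$$

First consider the atoms $Rs\le\varepsilon r$ of the block. The block also has an atom above $\varepsilon r$, so $\Lambda(\varepsilon r)-\Lambda(Rs)\le1$. Hence $\rho\{Rs\}\le CG(\varepsilon r)n^{-c(s)}$. Also $e^{\lambda Rs}\le n^{(1-\kappa/4)c(s)}$. By (6.7), these atoms contribute at most $CG(\varepsilon r)/l$.

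The rest of the integral comes from $(0,y]$, where $y=R\min S/n\le er/n$. Near $\ell$ we have $\lambda y\le1$, and $\beta\le1/2$ on $[y,r]$. By (2.1), this part is at most
$$2\lambda\,yh(y)\le2\lambda\,(y/r)^{1/2}\,rh(r)\le C\,n^{-1/2}(\log n)\,G(\varepsilon r).$$
Both $l$ and $n$ tend to infinity as $r\to\ell$. This proves (6.10).

The values of $r$ for which $B_\varepsilon(rp_1)$ meets a given block of type $l$ have logarithmic measure at most $2|S_l|$. There are $n_l$ such blocks. By (6.7) and (6.10),
$$\int_EF_\varepsilon(p,r)\frac{dr}r\le C+C\sum_l|S_l|^{j+1}n_l^{-\kappa_l/2}<\infty.$$

**Step 4: conclusion.**

Both $\mathcal C$ and $\mathcal C_\rho$ are closed and satisfy (H).

In case (a), both are star-shaped, by Theorem 3(ii). By Steps 2 and 3 they have the same finite points without dust. By (H), each set is the closure of the segments joining these points to $\mathbf 0$. So they are equal.

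In cases (b) and (c), Step 2 gives $\mathcal C\subset\mathcal C_\rho$. Step 3 and approximation by finite points give $\mathcal C_\rho\subset\mathcal C\cup\{\mathbf 0\}$. In case (c) we have $\mathbf 0\in\mathcal C$, and the sets are equal.

In case (b) we have $\mathbf 0\notin\mathcal C$, so $e_k\notin\mathcal C$ for large $k$. Then $e_k\notin\mathcal C_\rho$, and $K<\infty$ by Theorem 3(i). Since $\beta\to0$, Theorem 3(ii) gives $\mathbf 0\notin\mathcal C_\rho$. Thus $\mathcal C_\rho=\mathcal C$ in every case. ∎
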